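# Trees with a fixed stopping threshold and the general utility of synthetic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data are often assessed by the propensity score mean-squared error (pMSE) of a classification tree, whose null value depends on how much noise the tree fits. We study trees in which every split must reduce the residual sum of squares by at least $\gamma$. Although the best split of a large sample of pure noise exceeds any fixed threshold, we show that $\gamma$ need not grow with the sample size $N$.

Suppose the noise is sub-Gaussian with parameter $\sigma^2$, there are $d$ variables, and $\gamma$ is at least a large constant times $\sigma^2\log(2d)$. For any design, signal and rule for choosing splits, the in-sample mean-squared error is then at most $\sigma^2\{\delta+O_p(\delta^{1-\rho})\}$. Here $\delta$ is the best balance of bias and size among the tree's prunings, and $\rho$ is a constant times $\sigma^2/\gamma$. It follows that the null pMSE is $O_p(N^{\rho-1})$, whatever the distribution of the data.

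For one variable without ties and two files of equal size we prove converses. The order $1/\gamma$ of the exponent cannot be improved over all such trees, and greedy CART has polynomially many leaves at every fixed threshold. The null pMSE does not vanish if the threshold is small, or if $\gamma$ is instead used as a penalty in an exact optimization.

## 1 Introduction

An agency that releases synthetic records needs to know how closely they resemble the confidential ones. Woo et al. (2009) proposed stacking the two files, fitting a model that predicts the source of each record, and reporting the variance of the fitted probabilities. This is the pMSE. It is positive even for a perfect synthesis, because the model fits some noise.

Snoke et al. (2018) studied this null contribution for logistic models and proposed classification and regression trees (CART) for complex data. For trees they had to estimate it by resampling, and they found it to be dominated by over-fitting. They also identified a difficulty in tuning. A tree that grows too freely has such a large null pMSE that a poor synthesis barely stands out, while a tree that is too restricted makes no splits.

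The oldest way to control a tree is to split a node only if the residual sum of squares falls by some amount $\gamma$ (Morgan and Sonquist, 1963; Breiman et al., 1984). We ask how large $\gamma$ must be. A simple argument suggests that it must tend to infinity. In a node with $m$ records of pure noise, the best split on a continuous variable gains about $2\log\log m$ times the noise variance (Darling and Erdős, 1956; Csörgő and Horváth, 1997). With a fixed threshold, therefore, every large node should be split. The leaves should have bounded size, and the tree should fit a fixed fraction of the noise.

We prove that this conclusion is false. Above a threshold that depends on the number of variables but not on $N$, a tree grown on noise has only $O_p(N^\rho)$ leaves, with $\rho<1$. Most records end in very large leaves. The simple argument fails because the nodes are selected: CART trims a node until the partial sums starting from its edges are unusually small at every scale. Such edges resemble the slow points of Brownian motion (Kahane, 1974). Our proof does not follow the algorithm. It treats all trees at once, in any dimension and with any signal present.

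Section 2 gives notation and Section 3 reviews earlier work. Section 4 states the main inequality, its consequences for the pMSE, and the converses. Section 5 concludes. The proofs are in two appendices.

## 2 Brief Review of Trees and the pMSE

### 2.1 Trees and gains

Fix records $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$ and ties allowed, and a response $y\in\mathbb R^N$. A *split* $e$ divides a node $R\subseteq\{1,\dots,N\}$ into non-empty children $A=\{i\in R:x_{ij}\le u\}$ and $B=R\setminus A$. A categorical variable can be included through one indicator for each permitted grouping. The *size* and *gain* of the split are

$$s_e=\min(|A|,|B|),\qquad G_e(y)=\frac{|A||B|}{|R|}(\bar y_A-\bar y_B)^2 .$$

A tree $T$ is formed by repeated splitting, starting from all the records. We write $|T|$ for its number of leaves and $P_T$ for the projection that replaces a vector by its leaf means. Norms are Euclidean unless marked. The gains are the squared coefficients of $y$ on orthonormal contrasts, so $\|P_Ty-\bar y\|^2=\sum_eG_e(y)$.

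A *pruning* of $T$ is obtained by turning some nodes into leaves. We call $T$ **$\gamma$-significant** if $G_e(y)\ge\gamma$ for each of its splits. The main example is the following.

**Algorithm 1: CART($\gamma$)**

1. Start with one node containing all records.
2. In each new node find a split of largest gain, breaking ties by a fixed rule.
3. Make that split if its gain is at least $\gamma$. Otherwise the node is a leaf.

Trees grown with random subsets of variables, a minimum leaf size or a depth limit are also $\gamma$-significant, provided each split passes the threshold.

### 2.2 The pMSE

Stack $n_1$ original and $n_2$ synthetic records in random order. Let $I_i$ indicate that record $i$ is synthetic, and put $N=n_1+n_2$ and $c=n_2/N$. With response $y=I$,

$$\mathrm{pMSE}(T)=\frac1N\|P_TI-c\|^2=\frac1N\sum_eG_e(I).$$

The *permutation null* says that, given the stacked records, $I$ is uniform over the vectors with $n_2$ ones. It describes the permutation method of Snoke et al. (2018). It also describes their pairwise method when the records of two complete syntheses are drawn independently from one fitted distribution.

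## 3 Previous Results on the Size of Trees

When the cut points are fixed in advance, as in dyadic trees, there are at most $(4d)^m$ trees with $m$ splits. A penalty per leaf that is free of $N$ then follows from general model selection theory (Birgé and Massart, 2001).

With cut points chosen from the data, the bounds known to us charge each leaf an amount that grows with $N$. This is so for pruning on the training sample (Gey and Nedelec, 2005) and for exactly optimized trees (Chatterjee and Goswami, 2021; Xu, Ghosh and Tan, 2026). Klusowski and Tian (2024) prove that CART is consistent for additive models when its depth is restricted. Miftachov and Reiß (2025) stop the tree by monitoring its global residual.

The closest work is that of Xu, Cai and Tan (2026), who prove spatial adaptation for the stopping rule of Algorithm 1. They place the threshold at a uniform bound on the noise in the gains, so that noise-driven splits are prevented. Cattaneo, Klusowski and Yu (2026) show that such splits, when allowed, create small leaves and large uniform errors. Our thresholds lie below that noise level. Polynomially many noise-driven splits can occur, and the problem is to bound their total effect.

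## 4 Trees with a Fixed Threshold

### 4.1 Theoretical results: the error of a significant tree

Let $y=f+\xi$, where $f\in\mathbb R^N$ is fixed and

$$E\exp\langle h,\xi\rangle\le\exp(\sigma^2\|h\|^2/2)\quad\text{for all }h\in\mathbb R^N. \tag{1}$$

The letter $C$ denotes an absolute constant that may change between appearances.

**Theorem 1.** *There are an absolute constant $C_0\ge1$ and a function $\Xi\ge0$ of the records and of $\xi/\sigma$, satisfying $Ee^\Xi\le27$ under (1), with the following property. Let*

$$\gamma\ge6C_0\sigma^2\log(2d),\qquad \rho=C_0\sigma^2/\gamma . \tag{2}$$

*For any $f$ and any value of $\xi$, let $T$ be any $\gamma$-significant tree, let $T'$ be any pruning of $T$, and put*

$$\delta=\frac{\|f-P_{T'}f\|^2+\gamma|T'|}{N\sigma^2}.$$

*Then*

$$\frac{\|P_T\xi\|^2+\gamma|T|}{N\sigma^2}\le C\left(\delta^{1-\rho}+\Xi N^{\rho-1}\right), \tag{3}$$

*and hence*

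$$\frac{\|P_Ty-f\|^2}{N\sigma^2}\le\delta+C\left(\delta^{1-\rho}+\Xi N^{\rho-1}\right). \tag{4}$$

Condition (2) gives $\rho\le1/4$. The pruning $T'$ may be chosen with knowledge of both $f$ and $\xi$. If some pruning achieves $\delta=O_p(N^{-a})$, the unpruned tree has error $O_p(N^{-a(1-\rho)})$. A large fixed threshold thus retains any desired fraction of the exponent. If $\gamma$ is of order $\sigma^2\log(Nd)$, then $N^\rho$ is bounded and (4) becomes an oracle inequality of the usual linear form.

The proof rests on a fact about every tree, significant or not. Give each split the weight $s_e^\rho$. Then the splits at which the noise has gain at least $\gamma/4$ carry at most half of the total weight, up to a term $O_p(N^\rho)$. So a tree can reach many chance patterns in the noise only by also making splits at which the noise has small gain. In a significant tree, these must be paid for by the signal.

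**Corollary 1.** *Fix $d$, $\sigma$ and $\gamma$ satisfying (2), and let $N\to\infty$ under (1) with $\|f\|^2=O(N)$. Then CART($\gamma$) satisfies $N^{-1}\|P_Ty-f\|^2\to0$ in probability in each of the following cases.*

*(a) CART($\gamma_N$) has this property for some sequence $\gamma_N\to\infty$.*

*(b) $f_i=\sum_jg_j(x_{ij})$ for fixed functions $g_j$ of bounded variation.*

### 4.2 The null pMSE

**Theorem 2.** *Let $\gamma\ge3C_0\log(2d)$ and $\rho=C_0/(2\gamma)$. Let $\mathrm{pMSE}^*$ be the largest pMSE of any $\gamma$-significant tree.*

*(a) Under the permutation null, for any stacked records and any $t\ge0$,*

$$\Pr\{\mathrm{pMSE}^*>C(\gamma+t)N^{\rho-1}\}\le27e^{-t}.$$

*(b) Suppose the original records are independent with distribution $F$, and a distribution $\hat F$ is fitted to them in any way. Given these, let the synthetic records be independent with distribution $\hat F$. Then*

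$$E\,\mathrm{pMSE}^*\le CN^\rho\left\{\frac\gamma N+E\,\mathrm{KL}(\hat F\,\|\,F)\right\}.$$

Part (b) allows for the dependence between the two files. When the expected Kullback–Leibler divergence is $O(1/N)$, as for a correctly specified Normal model of fixed dimension with $n_1=n_2$, the bound has the same order as in (a). It is uninformative for synthesizers that reuse observed values of continuous variables, where the divergence is infinite.

A fixed threshold also leaves room to detect a poor synthesis. Let $\Delta$ be the largest Kolmogorov distance between the two files on a single variable. The best root split has gain at least $4c^2(1-c)^2N\Delta^2$. If $\Delta$ and $c(1-c)$ stay away from zero, the ratio of the CART pMSE to its permutation mean therefore grows at least as fast as $N^{1-\rho}$.

### 4.3 Choice of threshold and of tree model

**Theorem 3.** *Assume the permutation null with $n_1=n_2$, one variable and no ties. Fix $\gamma>0$. Each statement below holds with probability tending to one as $N\to\infty$.*

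*(a) If $\gamma\ge1$, some $\gamma$-significant tree has at least $N^{c_0/\gamma}$ leaves, where $c_0>0$ is an absolute constant.*

*(b) CART($\gamma$) has at least $N^{\alpha(\gamma)}$ leaves, where $\alpha(\gamma)>0$.*

*(c) If $\gamma<1/4$, CART($\gamma$) has $\mathrm{pMSE}\ge(1/2-\sqrt\gamma)^2$.*

*(d) Any tree minimizing $\|I-P_TI\|^2+\gamma|T|$ over all trees has pMSE at least a positive constant depending only on $\gamma$.*

A significant tree has $\mathrm{pMSE}\ge\gamma(|T|-1)/N$. Part (a) therefore shows that the exponent in Theorems 1 and 2 is best possible apart from the value of $C_0$. Part (b) shows that a power of $N$ is needed for the greedy algorithm too. Parts (c) and (d) are elementary, and (d) is in line with the theory of minimal penalties (Birgé and Massart, 2007). Table 1 collects the results.

*Table 1. Order of the null pMSE in the setting of Theorem 3.*

| Tree model | Null pMSE |
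|---|---|
| CART($\gamma$), $\gamma<1/4$ | bounded away from 0 |
| CART($\gamma$), $\gamma$ large and fixed | between $N^{\alpha(\gamma)-1}$ and $N^{C/\gamma-1}$ |
| Worst $\gamma$-significant tree, $\gamma$ large and fixed | between $N^{c_0/\gamma-1}$ and $N^{C/\gamma-1}$ |
| Exact optimum with any fixed penalty | bounded away from 0 |

The factor $\log(2d)$ in (2) is also needed. If the variables are all $d=2^N$ binary columns and $n_1=n_2$, one split reproduces $I$, and its gain is $N/4=(\log_2d)/4$.

## 5 Conclusions

To keep a tree from fitting a fixed fraction of pure sub-Gaussian noise, its threshold must allow for the number of variables. It need not allow for the number of cut points, nodes or records. For the assessment of synthetic data, one sufficiently large threshold gives a vanishing null pMSE as the files grow, whatever their distribution.

Our constants are too large to serve as tuning values, so resampling is still needed to calibrate the pMSE in practice. The error bounds concern the average over the fitted records, which is what the pMSE uses. They apply to stopping and do not cover cost-complexity pruning, which may keep a weak split for the sake of its descendants. The critical threshold and the exact exponent for greedy CART remain open.

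## Appendix I: Upper Bounds

By scaling, take $\sigma=1$ until Section I.6. Put $L=\log(2d)$ and $K=\lfloor\log_2N\rfloor$. For a tree $T$ and $k\ge0$ define

$$W_k=\sum_e\min(1,s_e2^{-k}),\qquad B_k=\sum_e\log(1+s_e2^{-k}).$$

Both are non-increasing in $k$. We also use the following count:

$$\text{a subtree on }m\text{ records has at most }m/\ell\text{ splits with }s_e\ge\ell. \tag{5}$$

Indeed, induction gives the bound $\max(m/\ell-1,0)$, since a child with fewer than $\ell$ records contains no such split.

### I.1 Coarse descriptions of a tree

Sort the records by each variable, breaking ties by index. With their reversals this gives $2d$ orders.

A *code* $\kappa$ is a finite binary tree with ordered children, in which each internal node $v$ carries one of these orders and an integer $q_v\ge0$. At level $k$ the code partitions the records as follows. Node $v$ sends the first $q_v2^k$ records it receives, or all of them if there are fewer, to its first child. It sends the rest to its second child. Let $V_k(\kappa)$ be the space of vectors constant on the resulting cells, and put

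$$\Gamma(\kappa)=\sum_v\{\log(32d)+2\log(1+q_v)\}.$$

A code with $m(\kappa)$ internal nodes has $\dim V_k(\kappa)\le m(\kappa)+1$. There are at most $4^m$ shapes with $m$ internal nodes, so

$$\sum_\kappa2^{(m(\kappa)+1)/2}e^{-\Gamma(\kappa)}\le\sqrt2\sum_{m\ge0}\left(4\sqrt2\cdot\frac{2d}{32d}\cdot\frac{\pi^2}6\right)^m\le4. \tag{6}$$

**Lemma 1.** *For each tree $T$ and each $k\ge0$ there is a code $\kappa_k$ with $\Gamma(\kappa_k)\le C(LW_k+B_k)$ and the following property. Every $h$ constant on the leaves of $T$ differs on at most $2^kW_k$ records from some $h_k\in V_k(\kappa_k)$ with $\|h_k\|_\infty\le\|h\|_\infty$. Moreover $h_0=h$.*

*Proof.* Let $\ell=2^k$. At each split call one child of size $s_e$ *light* and the other *heavy*. Call the split *large* if $s_e\ge\ell$ and *small* otherwise. Pass the records down $T$ under modified rules.

- At a small split, send every arriving record to the heavy child.
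- At a large split, divide the arriving records by the original rule. The smaller group is an initial segment in one of the $2d$ orders. Shorten this segment to the largest possible multiple $q_e\ell$ of $\ell$, and send the excess to the other child.

Deleting the small splits and their light subtrees leaves a code $\kappa_k$ whose leaves are leaves of $T$. Let $h_k$ give each record the value of $h$ on the leaf where it arrives.

Call a record *diverted* if it is ever sent against an original rule. All other records reach their own leaves. At most $s_e$ records are first diverted at a small split, and fewer than $\ell$ at a large one. So at most $\ell W_k$ records are diverted, and none when $k=0$.

It remains to bound $\Gamma$. For a large split, let $u_e$ be the number of diverted records sent to its light child. Both children receive at least $q_e\ell$ records, so $q_e\ell\le s_e+u_e$. Hence

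$$\log(1+q_e)\le\log(1+s_e/\ell)+u_e/s_e .$$

Along the route of one record, the sizes $s_e$ of successive light children fall by a factor of at least two. At large splits these sizes are at least $\ell$. Each diverted record therefore contributes at most $2/\ell$ to $\sum u_e/s_e$, and this sum is at most $2W_k$. There are at most $W_k$ large splits, so $\Gamma(\kappa_k)\le\{\log(32d)+4\}W_k+2B_k$. ∎

### I.2 A uniform bound for the noise

Let $\Pi$ be an orthogonal projection of rank $r$, and let $g$ be an independent standard Normal vector. By (1),

$$Ee^{\|\Pi\xi\|^2/4}=Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le Ee^{\|\Pi g\|^2/4}=2^{r/2}.$$

Let $\Pi_{k,\kappa,\kappa'}$ project onto $V_k(\kappa)+V_{k+1}(\kappa')$, and define $\Xi$ by

$$e^\Xi=1+\sum_{k=0}^K\sum_{\kappa,\kappa'}\exp\left\{\tfrac14\|\Pi_{k,\kappa,\kappa'}\xi\|^2-\Gamma(\kappa)-\Gamma(\kappa')-(K-k)\right\}.$$

By (6), $Ee^\Xi\le1+16/(1-e^{-1})\le27$. The rest of the proof of Theorem 1 is deterministic.

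For a tree $T$ and $0\le k\le K$, put

$$H_k=LW_k+B_k+K-k+\Xi .$$

Lemma 1 and the definition of $\Xi$ give

$$|\langle g,\xi\rangle|\le C\|g\|\sqrt{H_k}\quad\text{for all }g\in V_k(\kappa_k)+V_{k+1}(\kappa_{k+1}). \tag{7}$$

Taking $k=0$ and $g=P_T\xi$ gives

$$\|P_T\xi\|^2\le CH_0. \tag{8}$$

Next we use chaining, in the manner of Dudley (1967). Let $h$ be constant on the leaves, with $\|h\|_\infty\le\tau$. Write $h=h_k+\sum_{j<k}(h_j-h_{j+1})$. Lemma 1 gives $\|h_j-h\|\le2\tau(2^jW_j)^{1/2}$. Applying (7) to each term, and using $W_{j+1}\le W_j$, we obtain

$$|\langle h,\xi\rangle|\le C\|h\|\sqrt{H_k}+C\tau\sum_{j\le k}\sqrt{2^jW_jH_j}. \tag{9}$$

### I.3 Counting the splits that fit noise

Call a split *noisy* if $G_e(\xi)\ge\gamma/4$. Let $M_k$ be the number of noisy splits with $s_e\ge2^k$.

**Lemma 2.** *For every tree and $0\le k\le K$,*

$$\gamma M_k\le CH_k+C\sqrt\gamma\sum_{j\le k}2^{(j-k)/2}\sqrt{W_jH_j}. \tag{10}$$

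*Proof.* Let $\tau^2=\gamma2^{-k}$ and let $\mu_R$ be the mean of $\xi$ on a node $R$. Let $h$ be $P_T\xi$ truncated to $[-\tau,\tau]$, and put

$$\mathcal E=\langle h,\xi\rangle=\sum_{\text{leaves }R}|R|\min(\mu_R^2,\tau|\mu_R|).$$

Since $\|h\|^2\le\mathcal E$, inequality (9) bounds $\mathcal E$ by the right side of (10). It suffices to show that $\gamma M_k\le24\mathcal E$.

Let $\Psi$ be Huber's convex function, equal to $u^2$ for $|u|\le\tau$ and to $2\tau|u|-\tau^2$ otherwise. Then $J=\sum_{\text{leaves}}|R|\Psi(\mu_R)\le2\mathcal E$. As the tree is grown, splitting $R$ into $A$ and $B$ increases this sum by $|A|D(\mu_A)+|B|D(\mu_B)$, where

$$D(u)=\Psi(u)-\Psi(\mu_R)-\Psi'(\mu_R)(u-\mu_R)\ge0 .$$

The increases add up to at most $J$. We divide the splits counted by $M_k$ into two kinds.

First suppose $|\mu_R|\le\tau/2$. Then $D(u)\ge\min\{(u-\mu_R)^2,\tau^2/4\}$. For the light child $A$,

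$$|A|(\mu_A-\mu_R)^2=G_e(\xi)\frac{|B|}{|R|}\ge\frac\gamma8,\qquad \frac{|A|\tau^2}4\ge\frac\gamma4 .$$

So the increase is at least $\gamma/8$, and there are at most $8J/\gamma$ splits of this kind.

Every other split lies in the subtree of a node that is maximal among those with $|\mu_R|>\tau/2$. These maximal nodes are disjoint. By Jensen's inequality they contain at most $4J/\tau^2$ records in all. By (5) their subtrees contain at most $4J/\gamma$ splits of size at least $2^k$. Thus $\gamma M_k\le12J\le24\mathcal E$. ∎

### I.4 Summing over scales

Let $w=\sum_es_e^\rho$. Write $w=w^*+w^\circ$, where $w^*$ is the contribution of the noisy splits.

**Lemma 3.** *If $C_0$ is large enough and (2) holds, every tree satisfies*

$$w^*\le w/2+CN^\rho(1+\Xi/\gamma).$$

*Proof.* Until the last step we use only $\rho\le1/4$ and $L\le1/\rho$, so the constants do not depend on $C_0$.

Put $a_0=1$ and $a_k=2^{k\rho}-2^{(k-1)\rho}$ for $k\ge1$. For $m\ge0$,

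$$\sum_{k\le m}a_k=2^{m\rho},\qquad\sum_{k\le m}a_k(m-k)=\sum_{i<m}2^{i\rho}\le\frac{2\cdot2^{m\rho}}\rho,\qquad\sum_{k>m}a_k2^{m-k}\le C2^{m\rho}.$$

Apply these to each split with $m=\lfloor\log_2s_e\rfloor\le K$. Note that $\log(1+s_e2^{-k})$ is at most $m-k+2$ for $k\le m$, and at most $2^{m+1-k}$ for $k>m$. Summing over $0\le k\le K$ gives

$$\sum a_kM_k\ge w^*/2,\qquad\sum a_kW_k\le Cw,\qquad\sum a_kB_k\le Cw/\rho .$$

Using the first two relations also with $m=K$, we find

$$\mathcal H:=\sum a_kH_k\le C\left\{(w+N^\rho)/\rho+N^\rho\Xi\right\}. \tag{11}$$

For $k\ge j$ we have $a_k\le2^{(k-j)\rho}a_j$, so $\sum_{k\ge j}a_k2^{(j-k)/2}\le Ca_j$. Multiply (10) by $a_k$, sum over $k$, and apply the Cauchy–Schwarz inequality. This gives

$$\gamma w^*\le C\mathcal H+C\sqrt{\gamma w\mathcal H}\le\frac{\gamma w}4+C_1\left\{\frac{w+N^\rho}\rho+N^\rho\Xi\right\}$$

for an absolute constant $C_1\ge1$. Choose $C_0=4C_1$. Then $C_1/\rho=\gamma/4$, and the lemma follows. ∎

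### I.5 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Lemma 3 gives $w\le2w^\circ+CN^\rho(1+\Xi/\gamma)$.

Since $\sqrt{G_e}$ is a seminorm, a split of $T$ that is not noisy has $G_e(f)\ge\gamma/4$. By orthogonality, the gains $G_e(f)$ of the splits outside $T'$ sum to at most $\|f-P_{T'}f\|^2$. The number $m$ of splits that are not noisy therefore satisfies

$$m\le|T'|+4\|f-P_{T'}f\|^2/\gamma\le4N\delta/\gamma .$$

By (5), the $i$th largest split has size at most $N/i$. Hence $w^\circ\le\sum_{i\le m}(N/i)^\rho\le\frac43m^{1-\rho}N^\rho$. Also $N\delta/\gamma\ge1$, so

$$\gamma(w+N^\rho)\le C\gamma^\rho N\delta^{1-\rho}+CN^\rho\Xi .$$

Here $\gamma^\rho=\exp(C_0\gamma^{-1}\log\gamma)\le e^{C_0}$.

Now $|T|\le w+1$. By (8) and (11), $\|P_T\xi\|^2\le C\mathcal H\le C\gamma(w+N^\rho)+CN^\rho\Xi$. This proves (3). Inequality (4) follows from $\|P_Ty-f\|^2=\|f-P_Tf\|^2+\|P_T\xi\|^2$, because $T$ refines $T'$. ∎

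*Corollary 1.* By (4) it suffices to find a pruning with $\delta=o_p(1)$. Note that $\|y\|^2=O_p(N)$.

(a) For large $N$, CART($\gamma_N$) is a pruning of CART($\gamma$). Its squared bias is at most its squared error, which is $o_p(N)$. It has at most $1+\|y\|^2/\gamma_N=o_p(N)$ leaves.

(b) We adapt an argument of Klusowski and Tian (2024). Let $T_k$ be CART($\gamma$) cut off at depth $k$, with projection $P_k$. By orthogonality, some $k\le\frac12\log_2N$ has $\|(P_{k+1}-P_k)y\|^2=O_p(N/\log N)$.

Let $G(R)$ be the largest gain available in a leaf $R$ of $T_k$, or zero if $R$ cannot be split. Each such leaf is either split next or has $G(R)<\gamma$. Thus

$$\sum_RG(R)\le\|(P_{k+1}-P_k)y\|^2+\gamma\sqrt N=o_p(N).$$

Any possible child $A$ of $R$ has $|\sum_{i\in A}(y_i-\bar y_R)|\le\{|R|G(R)\}^{1/2}$. Let $V$ be the sum of the total variations of the $g_j$. Summation by parts in each variable gives

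$$|\langle y-P_ky,f\rangle|\le V\sum_R\{|R|G(R)\}^{1/2}\le V\Big\{N\sum_RG(R)\Big\}^{1/2}=o_p(N).$$

By (8) applied to $T_k$, $\|P_k\xi\|^2\le C\{\sqrt N\log(2dN)+\Xi\}=o_p(N)$. Also $\langle\xi,f\rangle=O_p(\sqrt N)$. Therefore

$$\|f-P_kf\|^2=\langle y-P_ky,f\rangle-\langle\xi,f\rangle+\langle P_k\xi,f\rangle=o_p(N).$$

Since $|T_k|\le\sqrt N$, we may take $T'=T_k$. ∎

### I.6 Proof of Theorem 2

Take $f\equiv c$ and $\xi=I-c$. Under the permutation null the $I_i$ are negatively associated (Joag-Dev and Proschan, 1983). So for a vector $h$ whose entries have one sign, $Ee^{\langle h,\xi\rangle}\le\prod_iEe^{h_i\xi_i}\le e^{\|h\|^2/8}$, by Hoeffding's lemma. Splitting a general $h$ into positive and negative parts and using Cauchy–Schwarz gives (1) with $\sigma^2=1/2$.

Apply (3) with $T'$ the tree without splits. For every value of the data,

$$\mathrm{pMSE}^*\le C(\gamma+\Xi)N^{\rho-1}. \tag{12}$$

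Part (a) follows from Markov's inequality.

For (b), compare the actual joint law with a reference law under which the synthetic records are fresh draws from $F$. The divergence of the actual law from the reference is $n_2E\,\mathrm{KL}(\hat F\|F)$. Under the reference the permutation null holds, so there $Ee^\Xi\le27$. The variational inequality for relative entropy gives $E\Xi\le n_2E\,\mathrm{KL}(\hat F\|F)+\log27$ under the actual law. Take expectations in (12). ∎

## Appendix II: Lower Bounds

Sort the records. Put $\varepsilon_i=2I_i-1$, $S(t)=\sum_{i\le t}\varepsilon_i$ and $\lambda=2\sqrt\gamma$. A node is an integer interval $(a,b]$. If $\varepsilon$ has mean $\mu$ on it, define

$$D(u)=S(u)-S(a)-\mu(u-a),\qquad\varphi(u)=\sqrt{(u-a)(b-u)/(b-a)} .$$

A cut at $u$ has gain $D(u)^2/\{4\varphi(u)^2\}$. It passes the threshold exactly when $|D(u)|\ge\lambda\varphi(u)$.

The permutation null is the law of independent fair signs conditioned on $S(N)=0$. By Stirling's formula, any fixed set of at most $N/2$ signs has a density bounded by $C$ with respect to independent signs. Each exceptional event below depends on at most $N/2$ signs, so we calculate its probability for independent signs.

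### II.1 Proof of Theorem 3(a)

Here $\lambda\ge2$. Call $t$ *steep at length $\ell$* if

$$|S(t+u)-S(t)-4\lambda u/\sqrt\ell|\le\sqrt\ell\quad\text{for all }|u|\le2\ell .$$

By Donsker's theorem and the Cameron–Martin formula, this has probability at least $p=e^{-C\lambda^2}$ for all $\ell\ge\ell_0$, where the integer $\ell_0$ depends on $\lambda$. Put $Q=\lceil49/p^2\rceil$ and $\ell_g=\ell_0Q^g$.

Call $t$ *$g$-good* if it is steep at length $\ell_g$ and, when $g\ge1$, each of $[t-2\ell_g,t-\ell_g]$ and $[t+\ell_g,t+2\ell_g]$ contains a $(g-1)$-good point. This depends only on the signs within $3\ell_g$ of $t$. Each of the two intervals contains at least $Q/6$ independent candidates. The probability $p_g$ of being $g$-good therefore satisfies $p_g\ge p-2\exp(-p_{g-1}Q/6)$. By induction, $p_g\ge p/2$.

Call a node *ready at level $g\ge1$* if the following hold.

- Its length is at least $4\ell_g$ and $|\mu|\le\lambda/\sqrt{\ell_g}$.
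- It contains a $(g-1)$-good point $t'$ at a distance between $\ell_g$ and $2\ell_g$ from one of its ends.
- The mean of $\varepsilon$ between that end and $t'$ lies in $[3\lambda,5\lambda]/\sqrt{\ell_g}$.

In a ready node $|D(t')|\ge2\lambda\varphi(t')$, so the cut at $t'$ passes the threshold. Both children have length at least $\ell_g\ge4\ell_{g-1}$. Their means have absolute value at most $7\lambda/\sqrt{\ell_g}\le\lambda/\sqrt{\ell_{g-1}}$. If $g\ge2$, both are ready at level $g-1$, because their common end $t'$ is $(g-1)$-good. A node ready at level $g$ thus has a significant subtree with $2^g$ leaves.

It remains to show that the root, which has $\mu=0$, is ready at a high level. Consider levels with $\sqrt N\le\ell_g\le N/6$, spaced $\lceil\sqrt{\log N}\rceil$ apart. Their number is of order $\sqrt{\log N}$. At each level $g$, test whether $0$ satisfies the right-hand half of the definition of $g$-good. For that test only, replace the first $3\ell_{g'}$ signs by independent copies, where $g'$ is the preceding level, if any.

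The tests are independent and each succeeds with probability at least $p/2$. So one succeeds with probability tending to one. The replacement does not affect which points of $[\ell_g,2\ell_g]$ are $(g-1)$-good. By Chebyshev's inequality it shifts $S$ on that interval by more than $\sqrt{\ell_g}$ with probability at most $6\ell_{g'}/\ell_g$, and these probabilities sum to $o(1)$.

At a successful level the required mean then lies in $[4\lambda-2,4\lambda+2]/\sqrt{\ell_g}$, so the root is ready. Since $\ell_g\ge\sqrt N$ and $\log Q\le C\gamma$, we have $2^g\ge N^{c_0/\gamma}$ for large $N$. ∎

### II.2 Proof of Theorem 3(b)

We use two properties of CART($\gamma$).

(i) If $(a,b]$ is cut at $t$, some line through $(t,S(t))$ lies on one side of the graph of $S$ over $[a,b]$. Indeed $|D(u)|\le|D(t)|\varphi(u)/\varphi(t)$, and the concave function $\varphi$ lies below its tangent at $t$.

(ii) If $(a,b]$ is a leaf and $x\le a\le x+v<x+3v\le b$, then

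$$|S(x+3v)-2S(x+2v)+S(x+v)|\le6\lambda\sqrt v . \tag{13}$$

This holds because $|D(u)|\le\lambda\sqrt{u-a}$ on a leaf, and linear terms cancel in a second difference.

We show that (i) and (ii) are unlikely to hold together around one point at nearly all scales. Every cut away from the ends must then have neighbouring cuts at a positive fraction of scales.

**Step 1: a Brownian estimate.** Let $Z$ be the norm of a three-dimensional Brownian motion. There is $q=q(\lambda)\in(0,1)$ such that $\Pr(|Z_2-2Z_1+Z_0|>6\lambda)\ge q$ from every starting point. To see this, require a displacement of less than 1 over the first unit of time, followed by an outward radial displacement of at least $6\lambda+2$. Put

$$\beta=\min\left\{1,\frac{-\log(1-q)}{4\log4}\right\},\qquad\eta=\frac\beta{20},\qquad M=Q^\eta,\qquad U=\frac Q{M^2},$$

where $Q$ is now a large integer depending only on $\lambda$. For a standard Brownian motion $X$ define the events

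$$\mathcal A=\{X(u)\le3M+4Mu/\sqrt Q\ \text{ for }0\le u\le U\},$$

$$\mathcal B=\{|X(3v-1)-2X(2v-1)+X(v-1)|\le6\lambda\sqrt v\ \text{ for }v=1,4,16,\ldots\le U/3\}.$$

We claim that, for large $Q$,

$$2\Pr(\mathcal A)\Pr(\mathcal A\cap\mathcal B)<Q^{-1-\beta/2}. \tag{14}$$

Let $\mathcal A_0$ be $\mathcal A$ without the term linear in $u$. On paths that stay positive up to time $U$, the law of $3M-X$ has density $3M/Z_U$ with respect to that of $Z$ started at $3M$ (Revuz and Yor, 1999). Also $EZ_U^{-2}\le1/U$. By Cauchy–Schwarz,

$$\Pr(\mathcal A_0)\le3Q^{2\eta-1/2},\qquad\Pr(\mathcal A_0\cap\mathcal B)\le3Q^{2\eta-1/2}\Pr(Z\in\mathcal B)^{1/2}.$$

The time intervals $[v-1,3v-1]$ are disjoint, and for large $Q$ there are at least $\frac12\log_4Q$ of them. The Markov property and scaling give $\Pr(Z\in\mathcal B)^{1/2}\le Q^{-\beta}$.

Adding a drift does not change $\mathcal B$. The slope $\theta=4M/\sqrt Q$ has $\theta^2U=16$. By the Cameron–Martin formula and Hölder's inequality, restoring the slope turns each probability $\pi$ above into at most $C_\eta\pi^{1-\eta}$, with $C_\eta$ depending only on $\eta$. Since $(1+\beta-4\eta)(1-\eta)\ge1+0.7\beta$, claim (14) follows.

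**Step 2: a scale without cuts.** Put $r_i=(9Q)^i$. Consider the indices $i$ with $r_i\ge\log N$ and $r_{i+1}\le N/\log^2N$. Their number $n$ satisfies $(9Q)^n=N^{1-o(1)}$. Call $x$ *interior* if it is at least $N/\log^2N$ from both $0$ and $N$. For such $x$ put

$$O_i=r_i^{-1/2}\max_{|u|\le r_i}|S(x+u)-S(x)| .$$

Call $i$ *regular* if $O_i,O_{i+1}\le M/3$. Call it *empty* if there is no cut $t$ with $r_i<|t-x|\le Qr_i$.

Suppose that $x$ is a cut and that $i$ is regular and empty. Write $r=r_i$, and let $t$ be a cut of least depth in $[x-r,x+r]$. The node cut at $t$ covers $[x-Qr,x+Qr]$. After changing the sign of $S$ if necessary, (i) gives $S(u)\le S(t)+\theta(u-t)$ on this interval, for some slope $\theta$. Evaluating at both ends gives $|\theta|\le4M/\sqrt{Qr}$. So for $Q\ge64$, on both sides of $x$,

$$S(x\pm(r+u))-S(x\pm r)\le3M\sqrt r+4Mu/\sqrt{Qr},\qquad0\le u\le(Q-1)r . \tag{15}$$

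The last cut in $[x,x+r]$ begins a leaf that extends at least to $x+Qr$. So (13) holds for $r\le v\le Qr/3$.

Let $F_i(x)$ be the event that these instances of (13) hold and that (15) holds for $S$ or for $-S$. It depends only on the signs at distances between $r_i$ and $Qr_i$ from $x$. The events $F_i(x)$ are therefore independent over $i$. The event $F_i(x)$ forces the rescaled left walk into the closed set $\mathcal A$ and the right walk into the closed set $\mathcal A\cap\mathcal B$, up to a common sign. By Donsker's theorem and (14), $\Pr\{F_i(x)\}\le Q^{-1-\beta/2}$ for large $N$.

**Step 3: most scales are regular.** Let $O_j'$ be the largest absolute increment of $S$ outward from distance $r_{j-1}$ to a distance at most $r_j$, on either side of $x$, divided by $\sqrt{r_j}$. Take $r_{-1}=0$. These variables are independent, and $Ee^{O_j'}\le C$ by the maximal form of Hoeffding's inequality.

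We have $O_i\le\sum_{j\le i}(9Q)^{(j-i)/2}O_j'$. Hence $\sum O_i\le2\sum O_j'$, where for large $N$ each sum has at most $2n$ terms. If more than $\eta n$ indices are irregular, then $\sum O_j'>\eta nM/12$. This has probability at most $C^{2n}e^{-\eta nM/12}$, which is below $N^{-2}$ for large $Q$ and $N$.

The probability that $F_i(x)$ holds for at least $(1-2\eta)n$ indices is, for large $Q$, at most

$$2^nQ^{-(1+\beta/2)(1-2\eta)n}\le(9Q)^{-(1+\beta/4)n}=N^{-1-\beta/4+o(1)} .$$

Take a union bound over $x$. With probability tending to one, every interior cut has at least $\eta n$ non-empty indices.

**Step 4: counting cuts.** With probability tending to one, there is a cut at least $N/\log N$ from both ends. Otherwise (13) holds with $x=0$ for every $v=4^j$ in $[N/\log N,N/6]$. These are independent events, their probabilities are bounded away from one, and their number tends to infinity.

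Starting from such a cut, choose cuts $z_i$ for decreasing $i$, and follow the number of cuts within $r_i/3$ of $z_i$. Given $z_{i+1}$, there are two cases.

- Some cut $t$ has $2r_i/3<|t-z_{i+1}|\le2Qr_i$. The intervals of radius $r_i/3$ about $t$ and $z_{i+1}$ are then disjoint, and both lie within $r_{i+1}/3$ of $z_{i+1}$. Let $z_i$ be the centre of the one with fewer cuts. The count falls by a factor of at least two.
- There is no such cut. Put $z_i=z_{i+1}$.

The first case occurs at most $\log_2|T|$ times. The intervals are nested, so the final cut $x$ is interior and lies within $r_i/3$ of every $z_i$. Whenever the second case occurs, $i$ is empty for $x$. Step 3 now gives $\log_2|T|\ge\eta n$. This proves (b) with $\alpha(\gamma)=\eta\log2/\{2\log(9Q)\}$. ∎

### II.3 Proof of Theorem 3(c) and (d)

(c) Consider a leaf with at least two records and fitted value $\hat p$. Splitting off its first record $i$ would gain at least $(I_i-\hat p)^2$. So $|I_i-\hat p|<\sqrt\gamma$, and $|\hat p-1/2|>1/2-\sqrt\gamma$. A leaf with one record has $|\hat p-1/2|=1/2$.

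(d) Fix an integer $r\ge8\gamma+4$ and divide the first $N/2$ records into blocks of length $r$. With probability tending to one, the number $m$ of blocks on which $I$ is constant is at least $2^{-r}N/(2r)$. A tree isolating these blocks needs at most $2m+1$ leaves and has $N\cdot\mathrm{pMSE}\ge mr/4$. The optimal tree maximizes $N\cdot\mathrm{pMSE}-\gamma|T|$. It therefore has $N\cdot\mathrm{pMSE}\ge mr/4-\gamma(2m+1)\ge m-\gamma$. ∎
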